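# ON THE TAIL CONDITIONS NEEDED FOR BOOTSTRAP BANDWIDTH CHOICE IN MODE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Grund and Hall (1995) chose the bandwidth of a kernel mode estimator by minimising a smoothed bootstrap estimator of $L^p$ error, assuming that $E|X|^\varepsilon<\infty$ for some $\varepsilon>0$. We determine how far this assumption can be weakened. Suppose that the kernels are smooth and compactly supported, that the estimating kernel has order $r$ and that the pilot estimator is oversmoothed. Suppose too that the density is uniformly continuous, with a unique, smooth highest peak at which curvature and leading bias are nonzero. Let the exact bootstrap criterion be minimised over a wide range of vanishing bandwidths. Then the minimiser is almost surely asymptotically optimal if and only if the upper tail of $\log|X|/\log\log|X|$ has a finite moment of order $(2r+3)/(2r+2)$. The resulting mode estimator has rate $n^{-r/(2r+3)}$ in probability if and only if the weak moment of that order is finite. We give examples beyond this threshold in which the largest observation determines the bandwidth, and the mode estimator has a Fréchet limit at an arbitrarily slow polynomial rate. The proofs rest on a large deviation formula for the bootstrap mode, which has a sharp constant and needs no moment condition.

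*Key words and phrases.* Bandwidth, extreme value, kernel density estimator, large deviation, logarithmic moment, mode, smoothed bootstrap.

## 1. Introduction

Kernel estimation of a mode goes back to Parzen (1962), and its limit theory was developed by Eddy (1980) and Romano (1988a). Romano (1988b) studied bootstrap approximations to the distribution of the estimator. Grund and Hall (1995) turned from distributions to moments. For compactly supported kernels and random tie-breaking, they showed that the estimator converges in $L^p$ exactly when $E|X|^p<\infty$. They then proposed choosing the bandwidth to minimise a bootstrap estimator of $L^p$ error. Their Theorem 3.1, which underlies that proposal, asks only that $E|X|^\varepsilon<\infty$ for some $\varepsilon>0$, and it comes without a converse. We show that the condition is far from necessary, that it cannot be dropped, and what should replace it.

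The closest earlier work concerns the sample median. Ghosh, Parr, Singh and Babu (1984) proved that its bootstrap variance is strongly consistent under an $\varepsilon$th moment, and showed by example that some tail condition is needed. Babu (1986) weakened their condition to $E\log(1+|X|)<\infty$, and Shao (1988) modified the bootstrap variance to make it consistent more widely. The idea that repeated resampling of one extreme value can ruin a bootstrap moment comes from this literature.

For the mode, a finite logarithmic moment turns out to be insufficient. To move a median one needs half of the resample. To move a kernel mode one needs only about
$$k=nh\,f(m)/\sup K$$
points, where $h$ is the bandwidth, $K$ the kernel and $f(m)$ the height of the peak. This is the asymptotic form of Huber's (1984) breakdown count for redescending $M$-estimators. Since $k$ grows with $h$, a criterion which fears an outlier can protect itself by oversmoothing. The tail of the distribution therefore affects the chosen bandwidth, and through it the estimator itself.

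Section 2 evaluates, to first order on the logarithmic scale, the probability that the bootstrap mode falls far out in the tail. Mokkadem, Pelletier and Worms (2006) gave a large deviation upper bound at speed $nh$ for the kernel mode. Here we need matching bounds, conditional on the data and valid out to the largest observation, where the speed is $nh\log n$. Section 3 deduces necessary and sufficient conditions for the bandwidth selector to work, and describes what happens when they fail. These results are of first order and concern the exact bootstrap expectation, which is the object of Grund and Hall's theory. Section 4 finds how many Monte Carlo resamples can be drawn before tails begin to matter.

Let $X,X_1,X_2,\ldots$ be independent with density $f$ and mode $m$. Write $K_h(x)=h^{-1}K(x/h)$, and similarly for a second kernel $L$. Put
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \tilde f(x)=n^{-1}\sum_{i=1}^nL_{h_1}(x-X_i).$$
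Given the data, draw $X_1^*,\ldots,X_n^*$ independently from $\tilde f$, and let $\hat f^*$ be the version of $\hat f_h$ computed from them. Denote global maximisers of $\hat f_h,\tilde f,\hat f^*$ by $\hat m(h),\tilde m,\hat m^*$. Ties may be broken in any measurable way. Write $P'$ and $E'$ for probability and expectation given the data. For fixed $p\ge1$ and $\eta>0$, the bootstrap criterion and its tail part are
$$\hat\mu_p(h)=E'|\hat m^*-\tilde m|^p,\qquad R(h)=E'\{|\hat m^*-\tilde m|^pI(|\hat m^*-\tilde m|>\eta)\}.$$
Tails will be measured by
$$M=\max_{i\le n}|X_i|,\qquad W=\frac{\log(e^e+|X|)}{\log\log(e^e+|X|)}.$$
Throughout, $h^+$ is a fixed sequence with $(\log n)^{-2}\le h^+\to0$, and $\|\cdot\|$ is the supremum norm. The letters $c,C$ denote positive constants which may change between appearances.

## 2. Large deviations, and moments, of the bootstrap mode

This section uses only the following condition.

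**(C1)** The density $f$ is uniformly continuous, and $\sup_{|x-m|>\delta}f(x)<f(m)$ for each $\delta>0$. The kernels $K,L$ are Lipschitz, vanish outside $(-1,1)$ and integrate to 1, and $L\ge0$. The pilot bandwidth satisfies $n^{-1/3}\le h_1\to0$.

Put $\theta=f(m)/\sup K$, $k=k(h)=\theta nh$, $\bar h=\max(h,h_1)$ and $\mathcal I_n=[n^{-1/3},(\log n)^{-2}]$. The greatest local density of the data beyond $T$ is measured by
$$D(T)=\max_{i:\,|X_i|\ge T}\ (n\bar h)^{-1}\#\{j:|X_j-X_i|\le\bar h\},$$
with $D(T)=0$ if $T>M$.

**THEOREM 2.1.** *Assume* (C1), *and let $0<\varepsilon<1$. There is a constant $T_0$ such that, with probability 1, for all large $n$ and simultaneously for all $h\in\mathcal I_n$ and $T\ge T_0$,*
$$P'(|\hat m^*|\ge T+1)\le D(T)^{(1-\varepsilon)k},\tag{2.1}$$
$$P'(|\hat m^*|\ge T-1)\ge D(T)^{(1+\varepsilon)k}.\tag{2.2}$$

Thus the bootstrap tail is roughly $D(T)^k$. For an isolated extreme value this equals $e^{-\Lambda(h)}$, where
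$$\Lambda(h)=k\log(n\bar h).$$
The next lemma converts the theorem into moment bounds. Let $\nu(h)=\#\{i\le n:|X_i|\ge e^{k/p}\}$.

**LEMMA 2.1.** *Assume* (C1), *and let $0<\varepsilon<1$. With probability 1, for all large $n$ and all $h\in\mathcal I_n$,*
$$R(h)\ge M^pe^{-(1+\varepsilon)\Lambda(h)}\quad\text{if }M\ge n,\tag{2.3}$$
$$R(h)\le\exp(-n^{1/4})+(2M)^p\min\big[e^{-2k},\{\nu(h)/(n\bar h)\}^{(1-\varepsilon)k}\big].\tag{2.4}$$

The outcome therefore depends on a comparison of $\log M$ with $nh\log n$.

**THEOREM 2.2.** *Assume* (C1). *Let $h_-\asymp n^{-a}$, where $0<a<1/3$, and put $\gamma=1/(1-a)$.*

(i) *If $EW^\gamma<\infty$, then $\sup_{h_-\le h\le h^+}R(h)=O(n^{-\lambda})$ with probability 1, for all $\lambda>0$. Otherwise $\limsup R(h_-)=\infty$ with probability 1.*

(ii) *If $P(W>w)=o(w^{-\gamma})$, then the same supremum is $O_p(n^{-\lambda})$ for all $\lambda>0$. Otherwise $R(h_-)$ is not bounded in probability.*

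Formula (3.1) of Grund and Hall states that $R(h)=O(n^{-\lambda})$ almost surely, for any sequence $h\to0$ with $nh^7$ bounded away from zero. Their hypotheses imply (C1). By Theorem 2.2, their $\varepsilon$th moment may be replaced in that assertion by
$$EW^{7/6}<\infty,$$
and by nothing weaker. This condition does not depend on $p$, $K$, $L$ or $h_1$.

The proofs use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form given by Massart (1990). If $F_n$ is the empirical distribution function of $n$ independent observations from $F$, then $P(\|F_n-F\|>t)\le2e^{-2nt^2}$. We combine it with the bound
$$\sup_x\Big|\int\psi\{(x-y)/h\}\,d(F_n-F)(y)\Big|\le\|F_n-F\|\int|\psi'|,\tag{2.5}$$
which holds for compactly supported Lipschitz $\psi$, by integration by parts.

Let $\Omega_0$ be the event that the data satisfy $\|F_n-F\|\le n^{-1/2}\log n$ for all large $n$. It has probability 1, and we work on it from now on. By (2.5), $\|\tilde f-f\|\to0$. Hence $\tilde m\to m$, and $\|K_h*\tilde f-f\|\to0$ uniformly in $h\le h^+$. Also, uniformly in $h\le h^+$ and in $T$,
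$$D(T)\le2\sup_{|x|\ge T}f(x)+o(1).\tag{2.6}$$
A uniformly continuous density vanishes at infinity, so $D(T)$ can be made as small as we please by fixing $T$ large.

Applying DKW and (2.5) to the resample, and using the separation of the peak, we obtain
$$P'(|\hat m^*-\tilde m|>\eta)\le2e^{-cnh^2},\qquad h\le h^+,\tag{2.7}$$
for large $n$. Finally, $\hat f^*(\hat m^*)>0$, so $\hat m^*$ lies within $2\bar h$ of an observation. We take $n$ so large that $3\bar h<1$.

**PROOF OF THEOREM 2.1.** Write $D=D(T)$. If $D=0$, both assertions are immediate. Otherwise $D\ge1/n$, and because $h\le(\log n)^{-2}$,
$$D^k\ge\exp(-\theta n/\log n).\tag{2.8}$$

*Upper bound.* Put $\delta=\varepsilon/5$. We first show that the true peak is very unlikely to be flattened. Choose an interval $I$ about $m$ on which $f\ge(1-\delta/2)f(m)$. The average of $\hat f^*$ over $I$ is a mean of $n$ conditionally independent variables, each bounded by $|I|^{-1}\int|K|$. Its conditional expectation is at least $(1-\delta/2)f(m)-o(1)$. By Hoeffding's inequality and (2.8),
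$$P'\{\sup\hat f^*<(1-\delta)f(m)\}\le e^{-cn}\le D^k.\tag{2.9}$$
Outside the event in (2.9), the interval $[\hat m^*-h,\hat m^*+h]$ contains at least $(1-\delta)k$ resampled points.

Call $[x-h,x+h]$ a *remote window* if $|x|\ge T+1$. Only observations within $2\bar h$ of $x$ contribute to its $\tilde f$-probability. They all have modulus at least $T$. Dividing $[x-2\bar h,x+2\bar h]$ into four equal parts shows that there are at most $4n\bar hD$ of them. Each contributes at most
$$n^{-1}\min(1,2h\|L\|/h_1)\le Ch/(n\bar h).$$
So every remote window has $\tilde f$-probability at most $ChD$.

The union of the remote windows that contain a given point is covered by two remote windows. Let $j=\lfloor(1-\delta)k\rfloor-1$. Choosing one resampled point and then $j$ others, we see that the probability that some remote window contains $j+1$ resampled points is at most
$$n\binom nj(2ChD)^j\le n(2eCnhD/j)^j\le n(C_1D)^j,$$
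where $C_1$ does not depend on $T$.

By (2.6) we may choose $T_0$ so that $D\le e^{-1}$ and $C_1D\le D^{1-\delta}$ for large $n$. Since $n\le e^{\delta k}$ eventually, the last bound is at most $D^{(1-4\delta)k}$. Adding (2.9) gives (2.1).

*Lower bound.* Now put $\delta=\varepsilon/8$. Let $z$ maximise $K$, and choose $0<\rho<1$ such that $K\ge(1-\delta)\sup K$ on $[z-\rho,z+\rho]$. Let $X_i$ attain the maximum defining $D$. The interval $[X_i-2\bar h,X_i+2\bar h]$ has $\tilde f$-probability at least $\bar hD$. It can be divided into at most $5\bar h/(\rho h)$ intervals of length at most $\rho h$. One of these, $J$ say, has probability $\pi$ satisfying
$$\rho hD/5\le\pi\le h\sup_{|x|\ge T_0-1}\tilde f(x).$$
Take $T_0$ so large that $\|K\|\pi/h\le\delta f(m)/2$ for large $n$.

Condition on exactly $j=\lceil(1+6\delta)k\rceil$ resampled points falling in $J$, and on their indices. The remaining points are independent with density $\tilde fI_{J^c}/(1-\pi)$. Their contribution $\hat g$ to $\hat f^*$ has mean
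$$(1-j/n)(1-\pi)^{-1}K_h*(\tilde fI_{J^c}),$$
which is uniformly within $\delta f(m)$ of $f$ for large $n$. By DKW and (2.5), with conditional probability at least $1/2$ we have $\|\hat g-f\|\le2\delta f(m)$.

When this happens, $\hat f^*=\hat g\le(1+2\delta)f(m)$ at all points whose distance from $J$ exceeds $h$. On the other hand, for $y\in J$,
$$\hat f^*(y+zh)\ge\{(1+6\delta)(1-\delta)-2\delta\}f(m)>(1+2\delta)f(m).$$
Every maximiser is then within $h$ of $J$, and so within $3\bar h<1$ of $X_i$. Therefore
$$P'(|\hat m^*|\ge T-1)\ge\tfrac12\binom nj\pi^j(1-\pi)^{n-j}\ge\tfrac12(n\pi/j)^je^{-2n\pi}\ge(cD)^j.$$
The last step uses $n\pi\le nh\|\tilde f\|\le Cj$, and $c$ does not depend on $T_0$. Enlarge $T_0$ so that $D^\delta\le c$. Then the bound is at least $D^{(1+\delta)j}\ge D^{(1+8\delta)k}$, which proves (2.2). □

**PROOF OF LEMMA 2.1.** Apply (2.2) with $T=M$ and with $\varepsilon/2$ in place of $\varepsilon$. Since $D(M)\ge(n\bar h)^{-1}$ and $\tilde m$ is bounded,
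$$R(h)\ge(M/2)^pe^{-(1+\varepsilon/2)\Lambda(h)}.$$
This gives (2.3), because $\Lambda(h)\to\infty$ uniformly.

For (2.4), enlarge $T_0$ so that $D(T_0)^{1-\varepsilon}\le e^{-2}$, and put $T=e^{k/p}+1$. Then $D(T)\le\nu(h)/(n\bar h)$. By (2.7), the event $|\hat m^*|<T_0+1$ contributes at most $C\exp(-cn^{1/3})$ to $R(h)$. By (2.1), the event $T_0+1\le|\hat m^*|<T+1$ contributes at most $Ce^ke^{-2k}$. These two terms together are eventually below $\exp(-n^{1/4})$. The event $|\hat m^*|\ge T+1$ is possible only if $M\ge T$, in which case $|\hat m^*-\tilde m|\le2M$. Its probability is at most $D(T)^{(1-\varepsilon)k}$, which is bounded by the minimum in (2.4). □

**PROOF OF THEOREM 2.2.** Put $U_n=\log^+M/(n^{1/\gamma}\log n)$. The map $v\mapsto v/\log v$ increases on $[e,\infty)$ and sends $cn^{1/\gamma}\log n$ to $\{c\gamma+o(1)\}n^{1/\gamma}$. Thus the following facts are equivalent to the corresponding ones for $n^{-1/\gamma}\max_{i\le n}W_i$, where $W_i$ is computed from $X_i$.

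(E1) If $EW^\gamma<\infty$, then $U_n\to0$ almost surely. Otherwise $\limsup U_n=\infty$ almost surely.

(E2) If $w^\gamma P(W>w)\to0$, then $U_n\to0$ in probability. Otherwise $\limsup P(U_n>C)>0$ for every $C$.

(E3) If $w^\gamma P(W>w)$ is bounded, then $U_n=O_p(1)$. Otherwise $\limsup P(U_n>C)=1$ for every $C$.

The first follows from the Borel–Cantelli lemmas. The others follow from $P(\max W_i\le w)=P(W\le w)^n$. For their converse parts, take $n=\lfloor(w/C)^\gamma\rfloor$ along a sequence of $w$ at which the condition fails.

Suppose that $w^\gamma P(W>w)$ is bounded. The inequality $|X|\ge e^{k(h_-)/p}$ implies $W\ge cn^{1/\gamma}/\log n$, so $E\nu(h_-)\le C(\log n)^\gamma$. A binomial variable $\nu$ satisfies $P(\nu\ge s)\le(eE\nu/s)^s$. Since $\gamma<2$, it follows that almost surely $\nu(h_-)\le(\log n)^2$ for all large $n$. We claim that, almost surely for large $n$,
$$8p\log M\le k(h_-)\log n\quad\Longrightarrow\quad\sup_{h_-\le h\le h^+}R(h)\le2\exp(-n^{1/4}).\tag{2.10}$$
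For $h\le(\log n)^{-2}$ we have $\nu(h)/(n\bar h)\le n^{-1/2}$. The second term in (2.4), with $\varepsilon=1/2$, is then at most $2^pn^{-k/8}$. For larger $h$, (2.7) gives $R(h)\le2(2M+2)^p\exp\{-cn(\log n)^{-4}\}$, while $\log^+M=O(n^{1-a}\log n)$. This proves (2.10). The direct assertions now follow from (E1) and (E2).

Conversely, $\Lambda(h)\le k\log n$. By (2.3), for large $n$ we have $R(h_-)\ge n^{k(h_-)}$ whenever $p\log M\ge3k(h_-)\log n$. This holds whenever $U_n$ exceeds a certain constant, so (E1) and (E2) give the converse assertions too. □

## 3. Bootstrap choice of bandwidth

We now add smoothness assumptions.

**(C2)** For some $r\ge2$, $\int u^jK(u)\,du=0$ for $1\le j<r$, and $\int u^rK(u)\,du=(-1)^rr!\kappa\ne0$. The kernels $K$ and $L$ have, respectively, 3 and $r+2$ continuous derivatives. The density has $r+1$ continuous derivatives near $m$, with $f''(m)\ne0$ and $f^{(r+1)}(m)\ne0$. Finally, $h_1\asymp n^{-b}$ with $0<b<1/(2r+4)$.

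Grund and Hall's recommendation, $b=1/(2r+7)$, is included. Put $c_1^2=f(m)\int(K')^2$ and $c_2=|\kappa f^{(r+1)}(m)|$. With $N$ standard normal, define
$$A_p(h)=|f''(m)|^{-p}E|c_1(nh^3)^{-1/2}N+c_2h^r|^p,\qquad G(u)=E|c_1u^{-3/2}N+c_2u^r|^p.$$
Thus $A_p(h)$ is the $p$th absolute moment of the normal approximation to $\hat m(h)-m$. It is the natural target for the bootstrap even when the actual $L^p$ error is infinite. As a function of $h$ it is proportional to $G(hn^{1/(2r+3)})$, so it is minimised at $h_0=u_0n^{-1/(2r+3)}$, where $u_0$ minimises $G$.

We search over
$$\mathcal H_n=[n^{-1/7}(\log n)^{-1},\,h^+].$$
Let $\hat h\in\mathcal H_n$ be any statistic such that $\hat\mu_p(\hat h)\le(1+n^{-1})\inf_{\mathcal H_n}\hat\mu_p$. In this section
$$\gamma=(2r+3)/(2r+2).$$

**THEOREM 3.1.** *Assume* (C1) *and* (C2).

(i) *$\hat h/h_0\to1$ with probability 1 if and only if $EW^\gamma<\infty$. Otherwise $\limsup\hat h/h_0=\infty$ with probability 1.*

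(ii) *$\hat h/h_0\to1$ in probability if and only if $P(W>w)=o(w^{-\gamma})$.*

(iii) *$\hat m(\hat h)-m=O_p(n^{-r/(2r+3)})$ if and only if $P(W>w)=O(w^{-\gamma})$.*

*Whatever the tails of $f$, there is a constant $c>0$ such that with probability 1, for all large $n$,*
$$\hat h\ge c\min\{\log^+M/(n\log n),\ (\log n)^{-3}\}.\tag{3.1}$$

For regularly varying tails we can identify $\hat h$ on both sides of the threshold.

**THEOREM 3.2.** *Assume* (C1) *and* (C2), *and that $P(\log|X|>v)$ is regularly varying with index $-\alpha$, where $\alpha>1$. Put*
$$\tau=\max(1/\alpha,\,1-b),\qquad h^\dagger=\frac{p\log M}{\theta\tau\,n\log n}.$$
*Then*
$$\hat h/\max(h_0,h^\dagger)\to1\quad\text{in probability.}\tag{3.2}$$
*If $1<\alpha<\gamma$, and $v_n$ satisfies $nP(\log|X|>v_n)\to1$, then*
$$\Big(\frac{n\log n}{v_n}\Big)^r\{\hat m(\hat h)-m\}\ \to\ \frac{\kappa f^{(r+1)}(m)}{|f''(m)|}\Big(\frac{p\,\xi}{\theta\tau}\Big)^r\tag{3.3}$$
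*in distribution, where $P(\xi\le x)=\exp(-x^{-\alpha})$ for $x>0$.*

For examples, take any $f$ satisfying (C1) and (C2) which, for large $|x|$, is a constant multiple of
$$|x|^{-1}(\log|x|)^{-\alpha-1}(\log\log|x|)^\beta.$$
None of these densities has a finite absolute moment of positive order. If $\alpha>\gamma$, the selector is nevertheless strongly consistent.

If $\alpha=\gamma$, then $w^\gamma P(W>w)\asymp(\log w)^{\beta-\gamma}$. The three conditions of Theorem 3.1 become $\beta<\gamma-1$, $\beta<\gamma$ and $\beta\le\gamma$, so they are all distinct. At $\beta=\gamma$, the ratio $\hat h/h_0$ has a limit law of the form $\max(1,c\xi)$.

If $1<\alpha<\gamma$, the error of the mode estimator is of size $n^{-r(1-1/\alpha)+o(1)}$. Every exponent strictly between 0 and $r/(2r+3)$ occurs. If $\alpha=1$ and $\beta=0$, then (3.1) and Lemma 3.1(c) below show that the error exceeds $c(\log n)^{-3r}$ with probability tending to 1. In all these cases the nonrandom bandwidth $h_0$ still gives the rate $n^{-r/(2r+3)}$.

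The proofs need a uniform version of the familiar first-order theory near the peak. It is derived in the Appendix.

**LEMMA 3.1.** *Assume* (C1) *and* (C2).

(a) *The function $G(e^t)$ is strictly convex and diverges as $|t|\to\infty$. For each $\varepsilon>0$, $\inf_{u\ge u_0}G\{(1+\varepsilon)u\}/G(u)>1$.*

(b) *For each $p\ge1$ and $\eta>0$, with probability 1, $\hat\mu_p(h)-R(h)=\{1+o(1)\}A_p(h)$ uniformly on $\mathcal H_n$.*

(c) *With probability 1, uniformly on $\mathcal H_n$,*
$$\hat m(h)-m=\{1+o(1)\}|f''(m)|^{-1}h^r\{\kappa f^{(r+1)}(m)+o(1)+Y(h)\},$$
*where $E\sup_{g\le h\le1}|Y(h)|\le C(ng^{2r+3})^{-1/2}$ for $0<g\le1$.*

Parts (a) and (b) show that minimising the truncated criterion $\hat\mu_p-R$ gives a strongly consistent selector without any moment condition. They also give the following comparison. If a possibly random $h'\in\mathcal H_n$ satisfies $R(h')\le2\exp(-n^{1/4})$, then, since $R\ge0$,
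$$\{1-o(1)\}A_p(\hat h)\le\hat\mu_p(\hat h)\le\{1+o(1)\}A_p(h').\tag{3.4}$$

**PROOF OF THEOREM 3.1.** We begin with (3.1), taking $c=\min\{p/(4\theta),1/2\}$. Put $h'=(\log n)^{-2}$ and $k'=k(h')$. Suppose that $h\in\mathcal H_n$ is smaller than the right-hand side of (3.1). For large $n$ this implies $h\in\mathcal I_n$ and $M\ge n$, and also
$$2\Lambda(h)\le2\theta nh\log n\le\min(\tfrac12p\log M,\ k').$$
By Lemma 2.1,
$$\hat\mu_p(h)\ge\max(M^{p/2},M^pe^{-k'}),\qquad\hat\mu_p(h')\le\eta^p+1+(2M)^pe^{-2k'}.$$
The ratio of the second bound to the first tends to zero. Hence $\hat h\ne h$ for large $n$, uniformly in such $h$. This proves (3.1).

Now use the notation of the proof of Theorem 2.2, with $a=1/(2r+3)$. Inequality (3.1) says that
$$\hat h/h_0\ge c\min\{U_n,\ n^a(\log n)^{-3}\}.\tag{3.5}$$
The converse parts of (i) and (ii) follow from (E1) and (E2). For the direct parts, apply (2.10) with $h_-=h_0$, and then (3.4) with $h'=h_0$. This gives $A_p(\hat h)/A_p(h_0)\to1$ in the required sense. Lemma 3.1(a) yields $\hat h/h_0\to1$.

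For (iii), first suppose that $w^\gamma P(W>w)$ is bounded, and let $\varepsilon>0$. By (E3) there is a constant $C$ such that the premise of (2.10), with $h_-=Ch_0$, has probability at least $1-\varepsilon$ for large $n$. When it holds, (3.4) and Lemma 3.1(a) confine $\hat h/h_0$ to a fixed compact subset of $(0,\infty)$. So $\log(\hat h/h_0)=O_p(1)$, and Lemma 3.1(c) gives $\hat m(\hat h)-m=O_p(h_0^r)$.

If $w^\gamma P(W>w)$ is unbounded, then (E3) and (3.5) give $\limsup P(\hat h>Ch_0)=1$ for every $C$. For large $C$, Lemma 3.1(c) shows that $\sup_{Ch_0\le h\le1}|Y(h)|\le c_2/2$ with probability at least $1/2$. Hence, for all large $C$,
$$\limsup_{n\to\infty}P\Big\{|\hat m(\hat h)-m|\ge\frac{c_2(Ch_0)^r}{4|f''(m)|}\Big\}\ge\frac12,$$
and the error is not $O_p(h_0^r)$. □

**PROOF OF THEOREM 3.2.** We use three standard consequences of regular variation [Bingham, Goldie and Teugels (1987)]. First, $v_n=n^{1/\alpha+o(1)}$. Second, $v_n^{-1}\log M\to\xi$ in distribution. Third, by Potter's bounds,
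$$nP\{\log|X|\ge v_n(\log n)^{-2}\}=O\{(\log n)^{2\alpha+1}\}.\tag{3.6}$$

Put $H=\max(h_0,h^\dagger)$. Then $h^\dagger=n^{1/\alpha-1+o_p(1)}$, and $h_0=o(h_1)$. Therefore
$$\log\{n\max(H,h_1)\}=\{\tau+o_p(1)\}\log n.\tag{3.7}$$
Fix $0<\varepsilon<1$. The assertions below hold with probability tending to 1.

Let $h'=(1+\varepsilon)H$, which lies in $\mathcal H_n\cap\mathcal I_n$ because $\alpha>1$. We have
$$k(h')/p\ge\log M/(\tau\log n)\ge v_n(\log n)^{-2}.$$
So $\nu(h')\le(\log n)^{2\alpha+2}$, by (3.6) and Markov's inequality. Apply (2.4) with $\varepsilon/4$ in place of $\varepsilon$, noting that $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$. By (3.7), its second term is at most
$$2^p\exp\big[p\log M-\{1+\varepsilon/2+o_p(1)\}\theta\tau nH\log n\big].$$
Since $p\log M\le\theta\tau nH\log n$ and $H\ge h_0$, this is below $\exp(-n^{1/4})$. Thus (3.4) applies. It gives $\hat\mu_p(\hat h)\le1$ and, by Lemma 3.1(a), $\hat h\le(1+\varepsilon)^2H$.

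Next, uniformly in $h\in\mathcal H_n$ with $h\le(1-\varepsilon)h^\dagger$, (3.7) gives
$$\Lambda(h)\le\{1-\varepsilon+o_p(1)\}p\log M.$$
By (2.3), with $\varepsilon/2$ in place of $\varepsilon$, all such $h$ have $\hat\mu_p(h)\ge M^{p\varepsilon/3}>1$. Hence $\hat h>(1-\varepsilon)h^\dagger$. This is the required lower bound when $H=h^\dagger$. When $H=h_0$, (3.4) and Lemma 3.1(a) give $\hat h\ge\{1-\omega(\varepsilon)\}h_0$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Since $\varepsilon$ is arbitrary, (3.2) follows.

If $\alpha<\gamma$, then $h^\dagger/h_0\to\infty$ in probability. Lemma 3.1(c) gives $Y(\hat h)=o_p(1)$, and so
$$\hat m(\hat h)-m=\{1+o_p(1)\}\,\kappa f^{(r+1)}(m)|f''(m)|^{-1}(h^\dagger)^r.$$
This implies (3.3). □

## 4. Monte Carlo approximation

In computations, $\hat\mu_p(h)$ is replaced by
$$\hat\mu_{p,B}(h)=B^{-1}\sum_{l=1}^B|\hat m_l^*-\tilde m|^p,$$
where the $\hat m_l^*$ come from $B$ conditionally independent resamples. The resamples responsible for the failures above are very rare, and a simulation of ordinary size will not meet them. The simulated criterion can therefore be consistent when the exact one is not. The next theorem gives the exact range of $B$ for which consistency holds regardless of the tails.

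**THEOREM 4.1.** *Fix $K$, $L$ and $h_1$ as in* (C1) *and* (C2). *Let $h\asymp n^{-a}$ with $0<a\le1/7$, and let $B=B(n)\to\infty$. Then $\hat\mu_{p,B}(h)/A_p(h)\to1$ in probability for every $f$ satisfying* (C1) *and* (C2) *if and only if $\log B=O(nh)$.*

**PROOF.** Suppose that $\log B=O(nh)$. By (2.1) and (2.6), there is a constant $T$ such that almost surely $P'(|\hat m^*|\ge T+1)\le B^{-2}$ for large $n$. Put $\eta=T+|m|+2$. With probability tending to 1, all $B$ errors are at most $\eta$, so $\hat\mu_{p,B}$ equals its truncated version. By Lemma 3.1(b), the latter has conditional mean $\{1+o(1)\}A_p(h)$. Its conditional variance is
$$O\{A_{2p}(h)/B\}=O\{A_p(h)^2/B\}.$$
Chebyshev's inequality proves sufficiency.

Suppose instead that $\log B/(nh)$ is unbounded. Choose an increasing sequence $n_j\ge4^j$ such that $\log B(n_j)\ge j^2n_jh(n_j)$. Put $x_0=0$, and choose $x_j\ge\max\{x_{j-1}+3,\ jB(n_j)+4\}$. Let $f_0$ be a density supported in $[-1,1]$ which satisfies (C1) and (C2). Then
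$$f(x)=\sum_{j\ge0}2^{-j-1}f_0(x-x_j)$$
satisfies them too.

Take $n=n_j$. With probability tending to 1, at least $n2^{-j-2}$ observations lie in $[x_j-1,x_j+1]$. Dividing this interval into at most $3/\bar h$ parts of length at most $\bar h$, we find that $D(x_j-1)\ge2^{-j-4}$. By (2.2),
$$B\,P'(|\hat m^*|\ge x_j-2)\ge\exp(j^2nh)\,2^{-2(j+4)\theta nh}\to\infty.$$
So with probability tending to 1, some resample has $|\hat m^*_l-\tilde m|\ge x_j-4\ge jB$. In that case $\hat\mu_{p,B}(h)\ge j$, whereas $A_p(h)\to0$. □

## APPENDIX

**PROOF OF LEMMA 3.1.** (a) The function $(s,t)\mapsto E|sN+t|^p$ is convex, and even in each argument. It is therefore nondecreasing in each argument on the positive quadrant. It is strictly increasing in $s>0$, since its derivative in $s$ is the covariance of $N$ with a nonconstant, nondecreasing function of $N$. Composing it with the strictly convex functions $c_1e^{-3t/2}$ and $c_2e^{rt}$ gives a strictly convex function, which clearly diverges at both ends. The ratio $G\{(1+\varepsilon)u\}/G(u)$ is continuous and exceeds 1 on $[u_0,\infty)$, and it tends to $(1+\varepsilon)^{rp}$. This proves (a).

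(b) Fix a data sequence in $\Omega_0$. It suffices to prove the assertion along an arbitrary sequence $h\in\mathcal H_n$. By (2.5), for $j\le r+1$,
$$\|\tilde f^{(j)}-(L_{h_1}*f)^{(j)}\|\le Ch_1^{-r-2}n^{-1/2}\log n\to0.$$
Thus $\tilde f^{(j)}\to f^{(j)}$ uniformly near $m$.

Let $\mathcal D$ be the event that the empirical distribution function of the resample is uniformly within $n^{-1/2}\log n$ of the distribution function of $\tilde f$. By DKW, $P'(\mathcal D^c)\le2\exp\{-2(\log n)^2\}$. We have $h^{-3}n^{-1/2}\log n\to0$. So (2.5) shows that, uniformly on $\mathcal D$, $\|\hat f^*-f\|\to0$ and $(\hat f^*)''\to f''$ uniformly near $m$. In particular $\hat m^*\to m$. The mean value theorem now gives, uniformly on $\mathcal D$,
$$\hat m^*-\tilde m=\{1+o(1)\}|f''(m)|^{-1}S,\qquad S=(\hat f^*)'(\tilde m).\tag{A.1}$$

Since $\tilde f'(\tilde m)=0$, Taylor expansion gives
$$E'S=\int K(u)\tilde f'(\tilde m-hu)\,du=\{\kappa f^{(r+1)}(m)+o(1)\}h^r.$$
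Direct calculation gives $\operatorname{var}'S=\{c_1^2+o(1)\}(nh^3)^{-1}$. The standardised version of $S$ is a sum of independent centred terms, each bounded by $C(nh)^{-1/2}$. It converges in distribution to $N$ by Lyapunov's theorem, and each of its moments is bounded, by Rosenthal's inequality.

Divide $S$ by $(nh^3)^{-1/2}+h^r$, and pass to subsequences along which its mean and variance converge. Uniform integrability then gives
$$|f''(m)|^{-p}E'|S|^p\sim A_p(h).$$
Finally, $|S|\le Ch^{-2}$, the truncated error is at most $\eta$, and $A_p(h)\ge cn^{-p/2}$. Hence $\mathcal D^c$ contributes negligibly to both $E'|S|^p$ and $\hat\mu_p(h)-R(h)$. Part (b) follows from (A.1).

(c) On $\Omega_0$, the argument for (A.1) applies to the original sample. It gives, uniformly on $\mathcal H_n$,
$$\hat m(h)-m=\{1+o(1)\}|f''(m)|^{-1}\hat f_h'(m).$$
Also $E\hat f_h'(m)=\{\kappa f^{(r+1)}(m)+o(1)\}h^r$. Put $Y(h)=h^{-r}\{\hat f_h'(m)-E\hat f_h'(m)\}$. Its derivative in $h$ is the centred average of the variables
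$$-h^{-r-3}\{(r+2)K'(Z_i)+Z_iK''(Z_i)\},\qquad Z_i=(m-X_i)/h.$$
Since $f$ is bounded, $E|Y'(h)|\le Cn^{-1/2}h^{-r-5/2}$, and likewise $E|Y(1)|\le Cn^{-1/2}$. Therefore
$$E\sup_{g\le h\le1}|Y(h)|\le E|Y(1)|+\int_g^1E|Y'(h)|\,dh\le C(ng^{2r+3})^{-1/2}.\qquad\square$$

## REFERENCES

BABU, G. J. (1986). A note on bootstrapping the variance of sample quantile. *Ann. Inst. Statist. Math.* **38** 439–443.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

EDDY, W. F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870–882.

GHOSH, M., PARR, W. C., SINGH, K. and BABU, G. J. (1984). A note on bootstrapping the sample median. *Ann. Statist.* **12** 1130–1135.

GRUND, B. and HALL, P. (1995). On the minimisation of $L^p$ error in mode estimation. *Ann. Statist.* **23** 2264–2284.

HUBER, P. J. (1984). Finite sample breakdown of $M$- and $P$-estimators. *Ann. Statist.* **12** 119–126.

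MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

MOKKADEM, A., PELLETIER, M. and WORMS, J. (2006). A large deviations upper bound for the kernel mode estimator. *Theory Probab. Appl.* **50** 153–165.

PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

ROMANO, J. P. (1988a). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629–647.

ROMANO, J. P. (1988b). Bootstrapping the mode. *Ann. Inst. Statist. Math.* **40** 565–586.

SHAO, J. (1988). A note on bootstrap variance estimation. Technical Report 88-29, Dept. Statistics, Purdue Univ.
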